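# Truncation Is Worst-Case Optimal for Continuous Low Phase-Rank Approximation in the Maximum Norm: The Cost of Doing Better

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Ringh, Qiu and Khong proved a Schmidt–Mirsky theorem for low phase-rank approximation when the matrix and the residual are positive-imaginary. They also showed that phase truncation can be beaten when phases of both signs occur. We show that a uniform improvement of this kind requires discontinuities, and we count them. Fix a congruence class of $n\times n$ sectorial matrices with phases in $(-\pi,\pi)$. If the approximant depends continuously on the matrix, then at some member of the class it is no better than truncation, for all symmetric gauge functions at once. Next, let $p$ phases exceed a tolerance $\varepsilon\ge0$ and $q$ phases lie below $-\varepsilon$, and let $\max\{p,q\}\le r<p+q$. A rule of phase-rank at most $r$ that keeps all residual phases in $[-\varepsilon,\varepsilon]$ needs at least
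$$1+\left\lfloor\frac{pq+(p+q)(n-p-q)}{(r+1-p)(r+1-q)}\right\rfloor$$
continuous branches. This number is attained when the large phases of one sign strictly dominate those of the other. With $\varepsilon=0$ and no dominance assumption, it is also the exact number of branches needed to split the matrix into a positive definite part and a part of rank at most $r$.

**Keywords:** matrix phase, phase-rank, continuous selection, Schwarz genus, quiver representation

**2020 MSC:** 15A60, 15B48, 55M30, 14M15, 16G20

## 1. Introduction

The Schmidt–Mirsky theorem says that a best low-rank approximant is obtained by truncating singular values. Where there is a singular value gap at the cut, this approximant varies continuously with the data. Continuity matters when the matrix depends on parameters or is known only approximately.

Sectorial matrices carry a second family of invariants, their canonical phases [1, 2]. Zhao, Ringh, Qiu and Khong [3] defined the phase-rank (prank) by counting nonzero phases. They asked for a matrix $E$ of prank at most $r$ that makes the phases of the residual $E^{-1}AE^{-1}$ small, and they proved that truncation is optimal when $A$ and the residual are positive-imaginary. Kim, Choi and Wei [4] extended this result to third-order tensors, again in the positive-imaginary regime.

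For phases of both signs, two examples in [3] show that the analogy with rank breaks down. In the first, an approximant of prank one lowers the error from the truncation value $\pi/4$ to about $0.22\pi$. In the second, a matrix of prank two differs from a positive definite matrix by rank one.

This paper asks how far such improvements can be carried over a whole congruence class, that is, for all matrices with a given list of phases in $(-\pi,\pi)$. There are three results.

First, a continuous rule cannot improve on truncation in the worst case, whatever the signs of the phases (Theorem 1). The truncation error is the exact minimax value in the maximum norm. It is the exact value for every symmetric gauge function when the moduli of the phases have a gap at the cut.

Second, we bound from below the number of continuous branches needed to reach a given error in the maximum norm. We attain the bound under a dominance condition on the phases (Theorem 2). For prank one, any uniform improvement on truncation needs at least $2n-2$ branches. If half of the phases are positive and exceed in modulus the other half, which are negative, then the least prank that gives zero error with $k$ branches is exactly
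$$\frac n2+\left\lfloor \frac{n}{2\sqrt k}\right\rfloor .$$

Third, we find the exact number of branches needed for a decomposition into a positive definite matrix and a matrix of low rank, with no dominance condition (Theorem 3). In particular, the inequality between prank and rank in [3, Thm. 2] becomes an equality for continuous decompositions on a congruence class.

Several of the tools are classical. Continuity of the selection map is a standard requirement in nonlinear approximation [5]. Counting branches by cup products goes back to Schwarz [6] and Smale [7], and the cohomology of flag manifolds is used in [8] to force zero patterns under unitary similarity. We show that the relevant cup product is nonzero by means of Schofield's criterion [9]. The case $d=1$ of that step, Lemma 4, is contained in Reineke's work on dimension expanders [10, Prop. 3.4], and we follow his strategy on a different quiver. The matching construction uses the idea of strong stability from indefinite linear algebra [11]. To our knowledge, continuous low-prank approximation has not been studied before.

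Section 2 fixes notation. Section 3 treats continuous rules, and Section 4 treats rules with several branches. Section 5 concludes, and the longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Basic Notation

We write $j=\sqrt{-1}$, $A^*$ for the conjugate transpose, and $\|A\|$ for the spectral norm. The notation $A>0$ means that $A$ is Hermitian positive definite. A symmetric gauge function is a norm $\Phi$ on $\mathbb R^n$ that is invariant under permutations and sign changes. It is nondecreasing in the modulus of each coordinate.

### 2.2. Phases and Congruence Classes

A matrix $A\in\mathbb C^{n\times n}$ is *sectorial* if $x^*Ax\ne0$ for all $x\neq0$. In that case
$$A=T^*\operatorname{diag}(e^{j\phi_1},\dots,e^{j\phi_n})\,T$$
for a nonsingular $T$ and unique numbers $\phi_1\ge\dots\ge\phi_n$ with $\phi_1-\phi_n<\pi$ and $(\phi_1+\phi_n)/2\in(-\pi,\pi]$; see [2]. These numbers form the phase vector $\phi(A)$, and $\operatorname{prank}(A)$ counts its nonzero entries.

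Throughout the paper we fix an integer $1\le r\le n$ and a vector $\theta$ with
$$\pi>\theta_1\ge\dots\ge\theta_n>-\pi,\qquad \theta_1-\theta_n<\pi. \tag{1}$$
This covers every sectorial matrix that has phases of both signs. Let $\rho_1\ge\dots\ge\rho_n$ be the numbers $|\theta_i|$ in decreasing order, and put $\rho_{n+1}=0$.

Let $\mathcal A_\theta$ be the set of sectorial matrices with phase vector $\theta$, and let $\mathcal O_\theta$ be the subset of unitary ones. Thus $\mathcal O_\theta$ is a conjugacy class of the unitary group. Summing eigenspaces in order of decreasing phase identifies it with a complex flag manifold. In particular, it is a projective manifold with positive Euler characteristic.

**Lemma 1.** *Each $A\in\mathcal A_\theta$ can be written as $A=T_A^*U_AT_A$, where $T_A$ is nonsingular, $U_A\in\mathcal O_\theta$, and both depend continuously on $A$.*

*Proof.* Put $\gamma=(\theta_1+\theta_n)/2$ and write $e^{-j\gamma}A=H+jK$ with $H,K$ Hermitian. Then $H>0$. With $L=H^{-1/2}KH^{-1/2}$, take
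$$T_A=(I+L^2)^{1/4}H^{1/2},\qquad U_A=e^{j\gamma}(I+jL)(I+L^2)^{-1/2}.\qquad\square$$

### 2.3. Low Phase-Rank Approximation

Call $E$ *$r$-feasible* for $A$ if $E$ and the residual $E^{-1}AE^{-1}$ are sectorial and $\operatorname{prank}(E)\le r$. Problem 2 of [3] is to minimize $\Phi(\phi(E^{-1}AE^{-1}))$ over all such $E$.

The next lemma is a form of the interlacing property of compressions [2]. We include a proof because the residual need not lie in the same sector as $A$.

**Lemma 2.** *Let $E$ be $r$-feasible for $A$. Then $\operatorname{rank}(E-E^*)\le r$. Suppose further that $Y\in\mathbb C^{n\times l}$ satisfies*
$$(E-E^*)Y=0,\qquad Y^*AY=\operatorname{diag}(e^{j\psi_1},\dots,e^{j\psi_l}),\qquad \psi_i\in(-\pi,\pi).$$
*Then, for each $t>0$, the residual has at least $\#\{i:|\psi_i|\ge t\}$ phases of modulus at least $t$.*

*Proof.* The rank bound follows from the sectorial decomposition of $E$.

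Write $X=E^{-1}AE^{-1}=T^*\operatorname{diag}(e^{j\phi_i})T$ with $\phi=\phi(X)$. For $z\ne0$, the number $z^*Xz$ has a unique argument in $[\phi_n,\phi_1]$, which we denote by $\omega(z)$. Since $EY=E^*Y$, we have
$$(EY)^*X(EY)=Y^*AY.$$
Hence the columns $z_i$ of $EY$ are independent, and $\omega(z_i)\equiv\psi_i \pmod{2\pi}$. It follows that $|\omega(z_i)|\ge|\psi_i|$.

Because $Y^*AY$ is diagonal, $\omega\ge t$ on the span of those $z_i$ with $\omega(z_i)\ge t$. On the span of the columns of $T^{-1}$ with $\phi_i<t$, we have $\omega<t$. These two subspaces meet only in $0$, so
$$\#\{i:\omega(z_i)\ge t\}\le\#\{i:\phi_i\ge t\}.$$
The same argument applies to values at most $-t$. Adding the two counts proves the claim. $\square$

## 3. Continuous Low Phase-Rank Approximation

### 3.1. Problem Formulation

**Definition 1.** An *$r$-rule* on $\mathcal A_\theta$ is a map that assigns to each $A$ an $r$-feasible matrix $E(A)$.

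It is enough to study rules on $\mathcal O_\theta$. A rule on $\mathcal A_\theta$ restricts to $\mathcal O_\theta$. Conversely, a rule on $\mathcal O_\theta$ gives a rule on $\mathcal A_\theta$ by
$$A\longmapsto T_A^*E(U_A)T_A. \tag{2}$$
The residual of (2) is $T_A^{-1}E(U_A)^{-1}U_AE(U_A)^{-1}T_A^{-*}$, so it has the same phases as the residual at $U_A$.

For $\varepsilon\ge0$, define a function on the spectrum of $U\in\mathcal O_\theta$ by
$$g_\varepsilon(e^{j\theta_i})=\begin{cases}e^{j\theta_i/2},&|\theta_i|>\varepsilon,\\ 1,&|\theta_i|\le\varepsilon.\end{cases}$$
*Truncation at level $\varepsilon$* is the map $U\mapsto g_\varepsilon(U)$, extended by (2). It is continuous, because $g_\varepsilon(U)$ is a fixed polynomial in $U$. Its values are sectorial of prank $\#\{i:|\theta_i|>\varepsilon\}$. The phases of its residual are obtained from $\theta$ by replacing the entries of modulus greater than $\varepsilon$ by zero. By (1), these numbers lie in an interval of length less than $\pi$, so the residual is indeed sectorial.

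**Problem 1.** Given $\Phi$, minimize $\sup_{A\in\mathcal A_\theta}\Phi\big(\phi(E(A)^{-1}AE(A)^{-1})\big)$ over all continuous $r$-rules $E$.

### 3.2. Optimality of Truncation

**Theorem 1.** *For every continuous $r$-rule $E$ there is a $U\in\mathcal O_\theta$ such that*
$$\Phi\big(\phi(E(U)^{-1}UE(U)^{-1})\big)\ \ge\ \Phi(0,\dots,0,\rho_{r+1},\dots,\rho_n) \tag{3}$$
*for all symmetric gauge functions $\Phi$. If $\rho_r>\rho_{r+1}$, or if $\Phi$ is the maximum norm, then the right-hand side of (3) is the optimal value of Problem 1, and truncation at level $\rho_{r+1}$ attains it.*

*Proof.* The matrix $K(U)=E(U)-E(U)^*$ is skew-Hermitian. Therefore
$$U\longmapsto K(U)U-UK(U)=\frac{d}{dt}\Big|_{t=0}e^{tK(U)}Ue^{-tK(U)}$$
is a continuous tangent vector field on $\mathcal O_\theta$. The Euler characteristic of $\mathcal O_\theta$ is nonzero, so the Poincaré–Hopf theorem gives a point $U$ at which the field vanishes.

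At this point $\ker K(U)$ is invariant under $U$. By Lemma 2 it has dimension at least $n-r$. It therefore contains $n-r$ orthonormal eigenvectors of $U$, which we take as the columns of $Y$. Among any $n-r$ entries of $\theta$, at least $i$ have modulus at least $\rho_{r+i}$, for $1\le i\le n-r$. By Lemma 2, the same holds for the phases of the residual. Monotonicity of $\Phi$ now gives (3).

Truncation at level $\rho_{r+1}$ is a continuous $r$-rule. Under either additional assumption, its error at every $A$ equals the right-hand side of (3). $\square$

**Remark 1.** For strictly accretive $A$, the right-hand side of (3) is also the optimal value of the geodesic formulation in [3, Thm. 3], with $\Phi_2=\Phi$. The two formulations of [3] can have different values at a single matrix. Under either assumption of Theorem 1, their worst-case values over continuous rules agree.

## 4. Approximation with Several Branches

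### 4.1. Problem Formulation

**Definition 2.** A map *has $k$ branches* if its domain is a union of $k$ subsets such that its restriction to each subset is continuous. No regularity of the subsets is required.

A procedure that evaluates continuous formulas and makes at most $h$ binary decisions has $2^h$ branches. Both restriction to $\mathcal O_\theta$ and the extension (2) preserve the property of having $k$ branches.

**Problem 2.** Given $\varepsilon\ge0$, find the least $k$ for which some $r$-rule on $\mathcal A_\theta$ with $k$ branches has all residual phases in $[-\varepsilon,\varepsilon]$ at every $A$. Denote this number by $N(\theta,r,\varepsilon)$, with the value $\infty$ if there is no such $k$.

Put
$$p=\#\{i:\theta_i>\varepsilon\},\qquad q=\#\{i:\theta_i<-\varepsilon\},\qquad D=pq+(p+q)(n-p-q).$$
The range of interest is
$$\max\{p,q\}\le r<p+q. \tag{4}$$
In this range $p,q\geq 1$, and we define
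$$\nu=1+\left\lfloor\frac{D}{(r+1-p)(r+1-q)}\right\rfloor . \tag{5}$$
The denominator is at most $pq$, so $\nu\ge2$.

### 4.2. The Number of Branches

**Theorem 2.** *If $p+q\le r$, then $N(\theta,r,\varepsilon)=1$. If $\max\{p,q\}>r$, then $N(\theta,r,\varepsilon)=\infty$. In the range (4), the following statements hold.*

*(a) $N(\theta,r,\varepsilon)\ge\nu$.*

*(b) $N(\theta,r,\varepsilon)=\nu$ if*
$$\theta_p+\theta_n>-2\varepsilon\qquad\text{or}\qquad \theta_1+\theta_{n-q+1}<2\varepsilon. \tag{6}$$

*(c) If $\varepsilon>0$, then $N(\theta,r,\varepsilon)\le 1+D+\binom p2+\binom q2$, whether or not (6) holds.*

*Proof.* See Appendix B. $\square$

The dominance condition (6) concerns only the phases outside $[-\varepsilon,\varepsilon]$. It asks that those of one sign exceed in modulus those of the other, up to a slack of $2\varepsilon$. It holds automatically if $\varepsilon>0$ and these phases take only two values.

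**Corollary 1.** *Let $\varepsilon>0$ and $p=q=r$. Then*
$$0\le N(\theta,r,\varepsilon)-(2rn-3r^2+1)\le r(r-1),$$
*with equality on the left under (6). In particular, $N(\theta,1,\varepsilon)=2n-2$ when $p=q=1$.*

*Proof.* Here $D=2rn-3r^2$, and the denominator in (5) is $1$. $\square$

For $r=1$ and any $\theta$, a tolerance $\varepsilon<\rho_2$ gives $p+q\ge2$. Then either $p=q=1$ or $N=\infty$. So, by Theorem 2(a), no $1$-rule with fewer than $2n-2$ branches has a smaller worst-case error than truncation in the maximum norm.

**Corollary 2.** *Let $n=2p$, and suppose that $\theta_p>0>\theta_{p+1}$ and $\theta_p>|\theta_n|$. The least $r$ for which an $r$-rule with $k$ branches has a positive definite residual throughout $\mathcal A_\theta$ is*
$$p+\left\lfloor p/\sqrt k\right\rfloor .$$

*Proof.* Apply Theorem 2 with $\varepsilon=0$. The values $r<p$ are impossible, and $r=2p$ needs one branch. For $p\le r<2p$ we have
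$$N=1+\lfloor p^2/(r+1-p)^2\rfloor.$$
This is at most $k$ exactly when $r+1-p>p/\sqrt k$. $\square$

**Example 1.** Take $\theta=(\pi/3,-\pi/4)$ and $r=1$, as in [3, Example 1], where an error of about $0.22\pi$ is obtained at one matrix. By Theorem 1, every continuous rule has error at least $\pi/4$ at some unitary matrix with these phases. By Theorem 2(b), two branches give error $0$ on the whole class.

**Example 2.** Some hypothesis is needed in Theorem 2(b), at least when $\varepsilon=0$. Take $\theta=(\alpha,-\alpha)$ with $0<\alpha<\pi/2$, and $r=1$. A feasible $E$ has phases $0$ and $\psi$, with $|\psi|<\pi$. If the residual is positive definite, taking determinants gives $e^{2j\psi}=1$. Then $E>0$, and hence $A>0$, a contradiction. Thus $N(\theta,1,0)=\infty$, although $\nu=2$.

### 4.3. Connections to Rank Optimization

By [3, Thm. 2 and Example 2], one has $\operatorname{prank}(A)\ge\min_{B>0}\operatorname{rank}(A-B)$, and the inequality can be strict. For this problem we obtain the exact number of branches for every $\theta$ satisfying (1).

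**Theorem 3.** *Define $p$, $q$ and $\nu$ with $\varepsilon=0$. Consider maps $A\mapsto B(A)>0$ on $\mathcal A_\theta$ such that $\operatorname{rank}(A-B(A))\le r$ for all $A$.*

*(a) If $p+q\le r$, there is a continuous such map.*

*(b) If $\max\{p,q\}>r$, there is no such map.*

*(c) In the range (4), the least number of branches of such a map is exactly $\nu$.*

*Proof.* See Appendix B. $\square$

Since $\nu\ge2$, a continuous map exists exactly when $r\ge p+q$. This characterizes prank in terms of rank.

**Corollary 3.** *For every $A_0\in\mathcal A_\theta$,*
$$\operatorname{prank}(A_0)=\min_{B}\ \max_{A\in\mathcal A_\theta}\ \operatorname{rank}(A-B(A)),$$
*where the minimum is over continuous maps from $\mathcal A_\theta$ to the positive definite matrices.*

## 5. Conclusion and Future Directions

On a congruence class with phases in $(-\pi,\pi)$, the truncation bound of [3] holds for mixed signs as a worst-case bound for continuous rules. Improvements in the maximum norm require at least the number of branches in (5). That number is exact under (6), and it is exact without (6) for the associated rank problem.

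Two questions remain open. When (6) fails and $\varepsilon>0$, we have only the bounds in Theorem 2(a) and (c). When $\rho_r=\rho_{r+1}$, we have not determined the value of Problem 1 for general $\Phi$. Our lower bounds concern the worst case, so it would also be of interest to study average errors under a Lipschitz constraint on the rule.

## Appendix A. Corner Blocks of Large Rank

Assume (4), and put
$$d=p+q-r,\qquad a=p-d+1=r+1-q,\qquad b=q-d+1=r+1-p,\qquad m=n-p-q.$$
Then $1\le a\le p$ and $1\le b\le q$. Also $D=mp+q(n-q)$ and $\nu=1+\lfloor D/(ab)\rfloor$.

For $U\in\mathcal O_\theta$, let $V_+(U)$ and $V_-(U)$ be the sums of the eigenspaces with phases above $\varepsilon$ and below $-\varepsilon$, respectively. Let $\Pi_\pm(U)$ be the orthogonal projections onto them. Call $M\in\mathcal M:=\mathbb C^{n\times n}$ *good at $U$* if
$$\operatorname{rank}\big(\Pi_-(U)\,M\,\Pi_+(U)\big)\ge d .$$
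This appendix proves the following statement.

**Lemma 3.** *(a) There are $M_1,\dots,M_\nu\in\mathcal M$ such that at each $U\in\mathcal O_\theta$ at least one of them is good.*

*(b) If a map $M:\mathcal O_\theta\to\mathcal M$ has $k$ branches and $M(U)$ is good at $U$ for every $U$, then $k\ge\nu$.*

Let $\mathcal F$ be the variety of flags $V\subseteq W\subseteq\mathbb C^n$ with $\dim V=p$ and $\dim W=n-q$. Its complex dimension is $D$. The map $U\mapsto(V_+(U),V_-(U)^\perp)$ is a surjective morphism $\mathcal O_\theta\to\mathcal F$. A matrix $M$ is good exactly when the map $V\to\mathbb C^n/W$ induced by $M$ has rank at least $d$. We also recall that the $q\times p$ matrices of rank less than $d$ form an irreducible variety of codimension $ab$.

We need one result about quivers. For a finite quiver without oriented cycles, the Euler form on dimension vectors is
$$\langle \mathbf e,\mathbf f\rangle=\sum_{x}e_xf_x-\sum_{x\to y}e_xf_y ,$$
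where the sums run over vertices and arrows. Write $\mathbf e\hookrightarrow\mathbf f$ if every complex representation of dimension vector $\mathbf f$ has a subrepresentation of dimension vector $\mathbf e$. Schofield's criterion ([9]; see also [10, Thm. 2.1]) states that, for $0\le\mathbf e\le\mathbf f$,
$$\mathbf e\hookrightarrow\mathbf f\iff\langle\mathbf e',\mathbf f-\mathbf e\rangle\ge0\ \text{ for all }\mathbf e'\hookrightarrow\mathbf e. \tag{A.1}$$
In particular, $\mathbf e\hookrightarrow\mathbf f$ implies $\langle\mathbf e,\mathbf f-\mathbf e\rangle\ge0$.

**Lemma 4.** *If $kab\le D$, then for all $M_1,\dots,M_k\in\mathcal M$ there is a $U\in\mathcal O_\theta$ at which none of them is good.*

*Proof.* Consider the quiver with vertices $x_1,\dots,x_k,v,w$ and arrows $x_i\to v$, $x_i\to w$ and $v\to w$. Put
$$\mathbf e=(a,\dots,a;\,p;\,n-q),\qquad \mathbf f=(n,\dots,n;\,n;\,n).$$
We claim that $\mathbf e\hookrightarrow\mathbf f$.

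Let $\mathbf e'=(u_1,\dots,u_k;\,s;\,t)\hookrightarrow\mathbf e$. Since $a\le p\le n-q$, some representation of dimension $\mathbf e$ has only injective arrows. Hence $u_i\le s\le t$. Put $u=\sum_i u_i$, $\bar s=p-s$ and $\bar t=n-q-t$. Direct computation gives
$$\langle\mathbf e',\mathbf f-\mathbf e\rangle=ms+qt-bu$$
and
$$0\le\langle\mathbf e',\mathbf e-\mathbf e'\rangle=\sum_iu_i(a-u_i)+s\bar s+(t-s)\bar t-u(\bar s+\bar t). \tag{A.2}$$

Suppose that $bu>ms+qt$. Subtracting this from $kab\le mp+q(n-q)$ gives
$$0\le b(ka-u)<m\bar s+q\bar t .$$
In particular $\bar s+\bar t>0$. Using $u_i\le s$, then $b\le q$ and $s\le t$, we obtain
$$\begin{aligned}
b\,\langle\mathbf e',\mathbf e-\mathbf e'\rangle
&\le s\,b(ka-u)+b\big(s\bar s+(t-s)\bar t\big)-bu(\bar s+\bar t)\\
&\le s(m\bar s+q\bar t)+q\big(s\bar s+(t-s)\bar t\big)-bu(\bar s+\bar t)\\
&=(ms+qs)\bar s+qt\,\bar t-bu(\bar s+\bar t)\\
&\le(ms+qt-bu)(\bar s+\bar t)<0 .
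\end{aligned}$$
This contradicts (A.2). Hence $\langle\mathbf e',\mathbf f-\mathbf e\rangle\ge0$, and the claim follows from (A.1).

Apply the claim to the representation that has $M_i$ on $x_i\to w$ and the identity on all other arrows. It gives a flag $(V,W)\in\mathcal F$ and subspaces $K_i\subseteq V$ of dimension $a$ with $M_iK_i\subseteq W$. Each induced map $V\to\mathbb C^n/W$ then has rank at most $p-a=d-1$. Any $U$ lying over this flag has the required property. $\square$

*Proof of Lemma 3.* (a) Consider the tuples in $\mathcal F\times\mathcal M^\nu$ for which none of the $\nu$ matrices is good. They form a subvariety of codimension $\nu ab>D=\dim\mathcal F$. Its projection to $\mathcal M^\nu$ is therefore not surjective. Any point outside the image will do.

(b) The proof has three steps.

*Step 1: passing to open sets.* Let $M$ be continuous on a subset $S\subseteq\mathcal O_\theta$. We use a standard partition of unity argument to construct an open set $\Omega\supseteq S$ and a continuous $\widetilde M:\Omega\to\mathcal M$ that is good at every point.

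Goodness is an open condition on pairs $(U,M)$. So for each $s\in S$ we can choose $\eta_s>0$ and an open ball $\mathcal B_s\subset\mathcal M$ centered at $M(s)$ with two properties:

- every matrix in $\mathcal B_s$ is good at every $U$ with $\|U-s\|<\eta_s$;
- $M(s')\in\mathcal B_s$ whenever $s'\in S$ and $\|s'-s\|<\eta_s$.

Let $\Omega$ be the union of the open balls in $\mathcal O_\theta$ with centers $s$ and radii $\eta_s/2$. Take a locally finite partition of unity $(\chi_s)$ subordinate to these balls, and put
$$\widetilde M(U)=\sum_s\chi_s(U)M(s).$$
Given $U\in\Omega$, choose $s_0$ with the largest $\eta_{s_0}$ among the finitely many $s$ with $\chi_s(U)>0$. All these $s$ satisfy $\|s-s_0\|<\eta_{s_0}$. By convexity $\widetilde M(U)\in\mathcal B_{s_0}$, so $\widetilde M(U)$ is good at $U$.

Applying this to each branch gives an open cover $\Omega_1,\dots,\Omega_k$ of $\mathcal O_\theta$, with a continuous good map $\widetilde M_i$ on each $\Omega_i$.

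*Step 2: a cup product vanishes.* Let $\mathcal Z\subset\mathcal O_\theta\times\mathcal M$ be the set of pairs that are not good. It is an irreducible closed subvariety of codimension $ab$. Let $\tau$ be its cycle class in
$$H^{2ab}(\mathcal O_\theta\times\mathcal M;\mathbb Z)\cong H^{2ab}(\mathcal O_\theta;\mathbb Z).$$
This class restricts to zero on the complement of $\mathcal Z$ [12, §19.1]. The graph of $\widetilde M_i$ lies in that complement, so $\tau$ restricts to zero on $\Omega_i$. It therefore lifts to $H^{2ab}(\mathcal O_\theta,\Omega_i)$. The product of the $k$ lifts lies in $H^{2kab}(\mathcal O_\theta,\bigcup_i\Omega_i)=0$. Thus $\tau^k=0$.

*Step 3: the cup product is nonzero if $k<\nu$.* Suppose that $k<\nu$, that is, $kab\le D$. Let $\mathcal Z_k\subset\mathcal O_\theta\times\mathcal M^k$ be the set on which none of the $k$ matrices is good. Locally over $\mathcal O_\theta$, it is a product of $k$ determinantal varieties and a smooth factor. So it is irreducible of codimension $kab$, and it is the generically transverse intersection of the $k$ pullbacks of $\mathcal Z$. Its class is therefore $\tau^k$.

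By Lemma 4, $\mathcal Z_k$ projects onto $\mathcal M^k$. For a general $\mathbf M\in\mathcal M^k$, the fiber is then nonempty and has pure codimension $kab$ in $\mathcal O_\theta$. In other words, $\mathcal O_\theta\times\{\mathbf M\}$ meets $\mathcal Z_k$ properly. Multiplicities of a proper intersection in a smooth variety are positive, and cycle classes respect intersection products [12, §§8.2, 19.2]. Hence $\tau^k$ is the class of a nonzero effective cycle on the projective manifold $\mathcal O_\theta$. Such a cycle has positive degree, so $\tau^k\ne0$. This contradicts Step 2. $\square$

## Appendix B. Proofs of Theorems 2 and 3

The upper bounds rest on an explicit family of approximants indexed by contractions. Each singular value of the contraction that equals $1$ saves one unit of prank.

**Lemma 5.** *Let $U=\operatorname{diag}(e^{j\alpha_1},\dots,e^{j\alpha_p},e^{-j\beta_1},\dots,e^{-j\beta_q})$, where $\alpha_i,\beta_l>0$ and $\alpha_i+\beta_l<\pi$ for all $i,l$. For $\Gamma\in\mathbb C^{q\times p}$ with $\|\Gamma\|\le1$, put*
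$$\kappa(\Gamma)=p+q-\dim\ker(I-\Gamma^*\Gamma).$$

*(a) There is a matrix $B(\Gamma)>0$ with $\operatorname{rank}(U-B(\Gamma))=\kappa(\Gamma)$.*

*(b) If $\alpha_i>\beta_l$ for all $i,l$, there is a sectorial $E(\Gamma)$ of prank $\kappa(\Gamma)$ with $E(\Gamma)^{-1}UE(\Gamma)^{-1}>0$. When $p=q=1$ and $\Gamma=1$, its phases are $(\alpha_1-\beta_1)/2$ and $0$.*

*Both matrices depend continuously on $\Gamma$. If $Q=Q_+\oplus Q_-$ is unitary and commutes with $U$, then replacing $\Gamma$ by $Q_-\Gamma Q_+^*$ conjugates both matrices by $Q$.*

*Proof.* (a) For a real parameter $\lambda$, which is $0$ in this part, put
$$R_\lambda=\operatorname{diag}\Big(\tan\frac{\alpha_i-\lambda}2\Big),\qquad S_\lambda=\operatorname{diag}\Big(\tan\frac{\beta_l+\lambda}2\Big),\qquad \Theta_\lambda=R_\lambda\oplus(-S_\lambda).$$
Then $e^{-j\lambda}U=(I+j\Theta_\lambda)(I-j\Theta_\lambda)^{-1}$. We shall use the identity
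$$\tan\frac{\alpha-\lambda}{2}\,\tan\frac{\beta+\lambda}{2}
=\frac{\cos\big(\frac{\alpha-\beta}2-\lambda\big)-\cos\frac{\alpha+\beta}2}{\cos\big(\frac{\alpha-\beta}2-\lambda\big)+\cos\frac{\alpha+\beta}2}. \tag{B.1}$$
The matrices $R_0$ and $S_0$ are positive definite. Since $\cos\frac{\alpha_i+\beta_l}2>0$, identity (B.1) gives $\|R_0\|\,\|S_0\|<1$.

Define
$$Y=S_0^{1/2}\Gamma R_0^{1/2},\qquad Z=\begin{bmatrix}0&-jY^*\\ jY&0\end{bmatrix},\qquad B=(I-Z)^{-1}(I+Z),\qquad J=I_p\oplus(-I_q).$$
The matrix $Z$ is Hermitian with $\|Z\|=\|Y\|<1$, so $B>0$. From $JZJ=-Z$ we get $JBJ=B^{-1}$, and hence $\det B=1$. Expanding the products gives
$$(I-Z)(e^{-j\lambda}U-B)(I-j\Theta_\lambda)=2(j\Theta_\lambda-Z)=2jJ\begin{bmatrix}R_\lambda&Y^*\\Y&S_\lambda\end{bmatrix}, \tag{B.2}$$
$$(I-Z)(e^{-j\lambda}U+B)(I-j\Theta_\lambda)=2(I-jZ\Theta_\lambda). \tag{B.3}$$
For $\lambda=0$, the block matrix in (B.2) is congruent to $\begin{bmatrix}I&\Gamma^*\\ \Gamma&I\end{bmatrix}$, whose rank is $\kappa(\Gamma)$. This proves (a).

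(b) Fix $\mu$ with $0<\mu<\min_i\alpha_i-\max_l\beta_l$. Then $R_\mu,S_\mu>0$, and $|\frac{\alpha_i-\beta_l}2-\mu|<\frac{\alpha_i-\beta_l}2$. So (B.1) gives
$$(R_0)_{ii}(S_0)_{ll}<(R_\mu)_{ii}(S_\mu)_{ll}<1\qquad\text{for all }i,l. \tag{B.4}$$

Put $C=e^{-j\mu}B^{-1}U$. We first show that $C-I$ and $C+I$ are nonsingular.

The first inequality in (B.4) gives $\|S_\mu^{-1/2}YR_\mu^{-1/2}\|<1$. Hence the block matrix in (B.2) is positive definite for $\lambda=\mu$, and $C-I$ is nonsingular.

The matrix $(Z\Theta_\mu)^2$ is block diagonal. Its norm is at most $\|Y\|^2\|R_\mu\|\|S_\mu\|$, which is less than $1$ by (B.4). Thus $Z\Theta_\mu$ has spectral radius less than $1$, and $C+I$ is nonsingular by (B.3).

Next we construct an inner product in which $C$ is unitary. Since $B^{-1}JB^{-1}=J$ and $U$ commutes with $J$, we have $C^*JC=J$. Define
$$G=-jJ(C-I)(C+I)^{-1}.$$
This matrix is Hermitian, because $(C+I)^*G(C+I)=-j(JC-C^*J)$. It satisfies $C^*GC=G$. It is also nonsingular and continuous on the connected set $\{\|\Gamma\|\le1\}$. At $\Gamma=0$ it equals $R_\mu\oplus S_\mu>0$. Therefore $G>0$ for every $\Gamma$.

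It follows that $G^{1/2}CG^{-1/2}$ is unitary and does not have the eigenvalue $-1$. Using its principal square root, put
$$F=e^{j\mu/2}\big(G^{1/2}CG^{-1/2}\big)^{1/2},\qquad E=G^{1/2}FG^{1/2}.$$
The matrix $F$ is unitary, and the arguments of its eigenvalues lie in
$$\Big(\frac{\mu-\pi}2,\frac{\mu+\pi}2\Big)\subset\Big(-\frac\pi2,\pi\Big).$$
So $E$ is sectorial, and these arguments are its phases. Moreover,
$$E^{-*}E=G^{-1/2}F^2G^{1/2}=B^{-1}U,\qquad\text{whence}\qquad E^{-1}UE^{-1}=E^{-1}BE^{-*}>0 .$$
Since $F+I$ is nonsingular,
$$\operatorname{prank}(E)=\operatorname{rank}(F-I)=\operatorname{rank}(F^2-I)=\operatorname{rank}(U-B)=\kappa(\Gamma).$$

If $p=q=1$ and $\Gamma=1$, the single nonzero phase $\psi$ satisfies $e^{2j\psi}=\det(B^{-1}U)=e^{j(\alpha_1-\beta_1)}$. Both $2\psi$ and $\alpha_1-\beta_1$ lie in $(\mu-\pi,\mu+\pi)$, so they are equal.

Every step above is continuous in $\Gamma$. The last assertion of the lemma holds because $Q$ commutes with $J$ and with $R_\lambda\oplus S_\lambda$. $\square$

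*Proof of Theorems 2 and 3.* By Lemma 1 it suffices to work on $\mathcal O_\theta$. For Theorem 3, the analogue of (2) is $A\mapsto T_A^*B(U_A)T_A$. If $p+q\le r$, use truncation at level $\varepsilon$ for Theorem 2, and $B(U)=I$ for Theorem 3.

**Lower bounds.** Given a map with the required properties, put
$$\Delta(U)=E(U)-E(U)^*\ \text{ in Theorem 2},\qquad \Delta(U)=U-B(U)\ \text{ in Theorem 3}.$$
In both cases $\operatorname{rank}\Delta(U)\le r$.

We claim that $\Delta(U)$ is injective on $V_+(U)$ and on $V_-(U)$. Let $x\ne0$ lie in one of these spaces. After scaling, $x^*Ux=e^{j\psi}$ with $\varepsilon<|\psi|<\pi$. Suppose that $\Delta(U)x=0$. In Theorem 2, Lemma 2 then gives a residual phase of modulus greater than $\varepsilon$. In Theorem 3, we get $x^*Ux=x^*B(U)x>0$. Both conclusions are impossible, which proves the claim.

The claim forces $\max\{p,q\}\le r$. This settles the case $\max\{p,q\}>r$ of both theorems.

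Now assume (4). The spaces $\Delta V_+$ and $\Delta V_-$ have dimensions $p$ and $q$, and both lie in the range of $\Delta$. Within that range, the orthogonal complement of $\Delta V_-$ has dimension at most $r-q$. Hence the kernel of $\Pi_-\Delta^*\Delta$ on $V_+$ has dimension at most $r-q$, and
$$\operatorname{rank}(\Pi_-\Delta^*\Delta\,\Pi_+)\ge p-(r-q)=d .$$
So $\Delta(U)^*\Delta(U)$ is good at $U$ for every $U$. If the given map has $k$ branches, so does $\Delta^*\Delta$, and Lemma 3(b) gives $k\ge\nu$. This proves Theorem 2(a) and the lower bound in Theorem 3(c).

**Matching upper bounds.** Take $M_1,\dots,M_\nu$ from Lemma 3(a), and let $\Omega_i$ be the open set on which $M_i$ is good. It suffices to construct a continuous solution on each $\Omega_i$. Using at each $U$ the first $\Omega_i$ that contains it then gives a map with $\nu$ branches.

For $U\in\Omega_i$, let $L:V_+(U)\to V_-(U)$ be the restriction of $\Pi_-M_i$. Its $d$-th largest singular value $\sigma_d$ is positive. Put
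$$\Gamma(U)=L\,\big[\max\{\sigma_d,(L^*L)^{1/2}\}\big]^{-1},$$
where the maximum is taken in the functional calculus of $(L^*L)^{1/2}$. This is a contraction that depends continuously on $U$. At least $d$ of its singular values equal $1$, so $\kappa(\Gamma(U))\le p+q-d=r$.

We apply Lemma 5 in an orthonormal eigenbasis of $V_+\oplus V_-$, and extend the resulting matrix by the identity on the orthogonal complement. By the last assertion of that lemma, the result does not depend on the eigenbasis. It is continuous in $U$, because eigenbases can be chosen continuously near each point of $\mathcal O_\theta$.

For Theorem 3, $U$ is the identity on $(V_+\oplus V_-)^\perp$. Lemma 5(a) therefore gives $B(U)>0$ with $\operatorname{rank}(U-B(U))\le r$. This completes the proof of Theorem 3.

For Theorem 2(b), suppose first that $\theta_p+\theta_n>-2\varepsilon$. Apply Lemma 5(b) to the restriction of $e^{j\varepsilon}U$ to $V_+\oplus V_-$. Here
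$$\alpha_i=\theta_i+\varepsilon,\qquad \beta_l=-\theta_{n-q+l}-\varepsilon,$$
and these numbers satisfy $\alpha_i>\beta_l>0$ and $\alpha_i+\beta_l<\pi$.

The extended approximant has prank at most $r$. It is sectorial, because the interval $(\frac{\mu-\pi}2,\frac{\mu+\pi}2)$ contains $0$. On $V_+\oplus V_-$, its residual is $e^{-j\varepsilon}$ times a positive definite matrix. On the orthogonal complement, the residual equals $U$. Since $2\varepsilon<\theta_1-\theta_n<\pi$, the residual is sectorial, with all phases in $[-\varepsilon,\varepsilon]$.

Taking adjoints replaces $\theta$ by $(-\theta_n,\dots,-\theta_1)$, exchanges $p$ and $q$, and exchanges the two conditions in (6). This proves Theorem 2(b).

**The general upper bound.** Let $\varepsilon>0$. We first construct one approximant $E_0$ for the diagonal unitary matrix whose phases are the $p+q$ entries of $\theta$ outside $[-\varepsilon,\varepsilon]$.

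Form $\min\{p,q\}$ disjoint pairs, each consisting of one positive and one negative phase. Every pair satisfies (6), because $\varepsilon>0$. The preceding construction with $\Gamma=1$ gives a $2\times2$ approximant of prank one for that pair, with residual phases in $[-\varepsilon,\varepsilon]$. By Lemma 5(b), the phases of this approximant lie in $(-\pi/2,\pi/2)$. For each unpaired phase $\theta_i$, use the scalar $e^{j\theta_i/2}$. The direct sum $E_0$ is sectorial, has prank $\max\{p,q\}\le r$, and has all residual phases in $[-\varepsilon,\varepsilon]$.

Now map $U$ to the tuple of its eigenspaces for the distinct phases outside $[-\varepsilon,\varepsilon]$. The target is a complex flag manifold of dimension
$$D'\le\binom{p+q}2+(p+q)(n-p-q)=D+\binom p2+\binom q2 .$$
Its Schubert cells are contractible, so the eigenspaces have continuous orthonormal bases over each cell. The closure of a cell meets no other cell of the same dimension. Hence these bases are continuous on the union of all cells of a given complex dimension $0,\dots,D'$.

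Use $E_0$ in these bases, and the identity on the orthogonal complement. This gives an $r$-rule with $D'+1$ branches and all residual phases in $[-\varepsilon,\varepsilon]$, which proves Theorem 2(c). $\square$
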